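# The small-time cost of null controls for a fully degenerate parabolic equation: a lower bound for rectangles and the exact constant for strips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost $K(T,\omega)$ of null controls for $\partial_t\varphi-\operatorname{div}(x_2^\alpha\nabla\varphi)$ on the unit square, with $\alpha\in(0,1)$ and Dirichlet boundary conditions. For every rectangle $\omega$ with sides parallel to the axes, we bound $\liminf_{T\to0}T^{1/(1-\alpha)}\log K(T,\omega)$ from below by an explicit constant. This constant is positive unless $\overline\omega$ contains the whole degenerate side. If $\omega$ is a vertical or horizontal strip, we prove that the limit exists and equals this constant. The same value is approached by interior rectangles that exhaust the strip. The proofs combine an explicitly solvable obstacle problem with a maximum principle on the complex spectral curve of the separated equation.

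## 1 Introduction

The growth of null controls as the control time $T$ tends to zero has been studied for several decades. For the heat equation the cost is of size $e^{c/T}$; see [6, 9, 12, 13]. The value of $c$ is much harder to find. Even for boundary control on an interval, the upper bound of Dardé and Ervedoza [4] was shown to be optimal only recently, by Lissy (see the account in [7]). For degenerate equations, we refer to [2] for costs in one dimension and to [1, 8] for Grushin operators.

Less is known when the whole diffusion matrix degenerates. Yang, Gu and Zhou [16] proved that equation (1.1) below is null controllable from every interior rectangle in every time, without tracking the dependence on $T$. Yang, Gu, Shokor and Zhou [15] showed that small-time null controllability from such rectangles fails for $\alpha\in[1,2)$. The closest work to ours is that of Liu and Wu [11]. Their spectral inequality, valid for more general operators and control sets, gives a logarithmic cost $O(T^{-1/(1-\alpha)})$. Using eigenfunctions concentrated near the degenerate side, they show that this order is attained for the control sets $\{x_2>a\}$, $a>0$. Our aims are to find the leading constant and to treat control regions that reach the degenerate side.

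Let $\Omega=(0,1)^2$, $\alpha\in(0,1)$ and $w=x_2^\alpha$. We consider
$$
\begin{cases}
\partial_t\varphi-\operatorname{div}(w\nabla\varphi)=\mathbf 1_\omega f&\text{in }\Omega\times(0,T),\\
\varphi=0&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi^0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$
A *rectangle* is a set $\omega=(a_1,b_1)\times(a_2,b_2)$ with $0\le a_i<b_i\le1$, and we put
$$\ell=\max\{a_1,1-b_1\}.$$
It is a *vertical strip* if $(a_2,b_2)=(0,1)$, and a *horizontal strip* if $(a_1,b_1)=(0,1)$.

The cost $K(T,\omega)$ is the least $K$ such that every $\varphi^0\in L^2(\Omega)$ can be steered to zero with $\|f\|_{L^2(\omega\times(0,T))}\le K\|\varphi^0\|_{L^2(\Omega)}$. Define
$$
\underline\gamma(\omega)=\liminf_{T\to0}T^{\frac1{1-\alpha}}\log K(T,\omega),\qquad
\overline\gamma(\omega)=\limsup_{T\to0}T^{\frac1{1-\alpha}}\log K(T,\omega).
$$
To describe the constant, set
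$$
s=2-\alpha,\qquad \nu=\frac{1-\alpha}{2-\alpha},\qquad
\kappa=\inf_{0\ne v\in C_0^\infty(0,\infty)}\frac{\int_0^\infty y^\alpha(|v'|^2+|v|^2)\,dy}{\int_0^\infty|v|^2\,dy}.
$$
For $\ell>0$ and $a\ge0$, let
$$
\mathcal C(\ell,a)=\Big(\frac{2\ell}{\pi}\Big)^{\frac{2-\alpha}{1-\alpha}}\frac{\tau_*}{[(1-\alpha)\kappa]^{\frac1{1-\alpha}}},
\quad\text{where }\tau_*>0\text{ solves}\quad
\mathrm{p.v.}\!\int_{-1}^{\tau_*^2}\frac{(1+t)^{\nu/2}}{t}\,dt=\frac{\pi a}{\ell}.\tag{1.2}
$$
For $\ell=0$, let $\mathcal C(0,a)=\nu a\,(a/(s\kappa))^{1/(1-\alpha)}$. We prove the following for every $\alpha\in(0,1)$.

- Every rectangle satisfies $\mathcal C(\ell,a_2)\le\underline\gamma(\omega)\le\overline\gamma(\omega)<\infty$.
- Every vertical or horizontal strip satisfies $\underline\gamma(\omega)=\overline\gamma(\omega)=\mathcal C(\ell,a_2)$.
- Along interior rectangles that exhaust such a strip, $\underline\gamma$ and $\overline\gamma$ converge to the value for the strip.

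We do not determine the limit for a fixed rectangle that is not a strip.

The main case is the vertical strip. It contains a fixed fraction of the mass of every separated eigenfunction, so concentration of these eigenfunctions does not explain its cost. With the diffusion matrix $\operatorname{diag}(1,x_2^\alpha)$, expansion in $x_2$ reduces the problem to one-dimensional heat equations, and the cost is $e^{O(1/T)}$. The larger cost found here is therefore due to the full degeneracy.

Section 2 studies the separated equation at complex frequencies and solves the obstacle problem that produces (1.2). Section 3 proves the lower bound and then the upper bounds. The principal statements are Theorems 3.1, 3.5 and 3.6.

## 2 Preliminaries

We use the space $H_0^1(\Omega;w)$, its dual $H^{-1}(\Omega;w)$, and the positive self-adjoint operator $\mathcal A=-\operatorname{div}(w\nabla\,\cdot)$ of [16]. An unlabelled norm is an $L^2$ norm in space. A *free solution* is a function $u(t)=e^{-t\mathcal A}u^0$. By duality, $K(T,\omega)$ is the best constant in
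$$\|u(T)\|\le K\|u\|_{L^2(\omega\times(0,T))}$$
for free solutions. Throughout, $0<T\le1$ and $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. Powers take their principal values.

### 2.1 Separation of variables with complex frequencies

For $(\lambda,\xi)\in\mathbb C^2$, consider
$$-(y^\alpha v')'+\xi^2y^\alpha v=\lambda v.\tag{2.1}$$
Since $\alpha<1$, this is a linear system with integrable coefficients on $[0,1]$ for the Cauchy data $(v,y^\alpha v')$. Write $[v]=|v|+|y^\alpha v'|$.

Let $Y(y)=Y(y;\lambda,\xi)$ be the solution with Cauchy data $(0,1)$ at $y=0$. It is entire in $(\lambda,\xi)$ and even in $\xi$. Define
$$D(\lambda,\xi)=Y(1;\lambda,\xi),\qquad Z=\{(\lambda,\xi)\in\mathbb C^2:D(\lambda,\xi)=0\}.$$
We call $Z$ the *spectral curve*. Differentiating (2.1) in $\lambda$ and using Green's formula gives
$$Y'(1)\,\partial_\lambda D=\int_0^1Y^2\,dy\quad\text{on }Z.\tag{2.2}$$

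For real $\xi$, the zeros of $D(\cdot,\xi)$ are the Dirichlet eigenvalues $\lambda_1(\xi)<\lambda_2(\xi)<\cdots$ of (2.1). They are simple zeros by (2.2). Put $\lambda_{mn}=\lambda_n(m\pi)$, and let $Y_{mn}=Y/\|Y\|$ be the corresponding eigenfunction. By [16, Lemmas 2.5 and 2.6], the functions $\Phi_{mn}=\sqrt2\sin(m\pi x_1)Y_{mn}(x_2)$ form an orthonormal eigenbasis of $\mathcal A$, and
$$\lambda_{mn}\ge c(m^s+n^2).\tag{2.3}$$

Let $\mathcal V$ be the completion of $C_0^\infty(0,\infty)$ for the norm $\|v\|_{\mathcal V}^2=\int_0^\infty y^\alpha(|v'|^2+|v|^2)\,dy$. We have
$$|v(y)|^2\le\frac{y^{1-\alpha}}{1-\alpha}\|v\|_{\mathcal V}^2,\qquad\int_y^\infty|v|^2\le y^{-\alpha}\|v\|_{\mathcal V}^2,$$
so $\mathcal V$ embeds compactly in $L^2(0,\infty)$. The associated eigenvalues are simple, because all eigenfunctions vanish at $0$. Denote them by $0<\kappa=\kappa_1<\kappa_2<\cdots$. Dilation, the min–max principle and the density of $C_0^\infty(0,\infty)$ give
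$$\lambda_n(\xi)\ge\kappa_n\xi^s\quad(\xi>0),\qquad\lim_{\xi\to+\infty}\xi^{-s}\lambda_1(\xi)=\kappa.\tag{2.4}$$

The symbol $\mathcal E$ will denote any quantity of the form
$$\mathcal E=C(1+|\xi|)^Ce^{C\sqrt{|\lambda|}},$$
where $C\ge1$ is independent of $\lambda,\xi,T$ and may change from line to line.

**Lemma 2.1.** *Let $y,y'\in[0,1]$ and $0\le a<b\le1$.*

(a) *Every solution of (2.1) satisfies $[v](y)\le\mathcal Ee^{|\operatorname{Re}\xi||y-y'|}[v](y')$.*

(b) *On $Z$, we have $\mathcal E^{-1}\le e^{|\operatorname{Re}\xi|y}[Y](y)\le\mathcal E$.*

(c) *On $Z$, we have $\mathcal E^{-1}\le e^{a|\operatorname{Re}\xi|}\|Y\|_{L^2(a,b)}\le\mathcal E$.*

*The constants depend only on $\alpha$, and in (c) also on $a,b$.*

*Proof.* We may assume $q:=\operatorname{Re}\xi\ge0$. Put $L=(1+|\lambda|)^{1/2}$ and $k=(|\xi|^2+L^2)^{1/2}$.

*Step 1. Proof of (a).* The coefficients of the first-order system are bounded by $y^{-\alpha}+k^2$. By Gronwall's inequality, $[v]$ varies by a bounded factor on $[0,k^{-2}]$.

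On $[k^{-2},1]$, the function $N=(|v'|^2+k^2|v|^2)^{1/2}$ is comparable to $[v]$ up to powers of $k$, and
$$NN'=-\frac\alpha y|v'|^2+\operatorname{Re}\big[(\xi^2+k^2-\lambda y^{-\alpha})v\overline{v'}\big].$$
Since $\big|\xi^2+|\xi|^2\big|=2q|\xi|$ and $|vv'|\le N^2/(2k)$, we get
$$|N'|\le(\alpha/y+q+Ly^{-\alpha})N.$$
Integration proves (a).

*Step 2. Proof of (b).* The lower bound follows from (a), because $[Y](0)=1$. So does the upper bound when $qy\le2L$. It remains to treat $y\in[y_1,1]$ when $y_1:=2L/q<1$.

Put $p_\pm=\xi Y\pm Y'$. Then
$$p_\pm'=\pm(\xi p_\pm+r),\qquad r=-\frac\alpha yY'-\lambda y^{-\alpha}Y.$$
Because $|\xi|\ge2L$, on $[y_1,1]$ we have
$$|r|\le\tfrac12\beta\,(|p_+|+|p_-|),\qquad\beta(y):=y^{-1}+Ly^{-\alpha}\le 2L/y\le q.$$
Hence
$$(|p_-|^2-|p_+|^2)'\le-2(q-\beta)(|p_+|^2+|p_-|^2)\le0.$$
Since $Y(1)=0$, we have $|p_+(1)|=|p_-(1)|$. Thus $|p_+|\le|p_-|$ on $[y_1,1]$, and consequently
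$$[Y]\le2|p_-|,\qquad(|p_-|^2)'\le-2(q-\beta)|p_-|^2.$$
Now $|p_-(y_1)|\le\mathcal E$ by (a), while $qy_1=2L$ and $\int_{y_1}^1\beta\le\log q+L/(1-\alpha)$. This proves (b).

*Step 3. Proof of (c).* The upper bound follows from (b). Integrating (2.1) twice gives, for $a\le y\le b$,
$$\Big|Y(y)-Y(a)-(y^\alpha Y')(a)\int_a^yt^{-\alpha}dt\Big|\le Ck^2\|Y\|_{L^2(a,b)}.$$
The functions $1$ and $\int_a^yt^{-\alpha}dt$ are linearly independent in $L^2(a,b)$. Therefore $[Y](a)\le Ck^2\|Y\|_{L^2(a,b)}$, and (b) gives the lower bound. ∎

### 2.2 The rescaled spectral curve

From now on we use the variables
$$h=T^{\frac1{1-\alpha}},\qquad\mu=h^s\lambda,\qquad z=h\xi,$$
and denote by $Z_h$ the curve $Z$ in the coordinates $(\mu,z)$. Note that $\lambda T=\mu/h$ and $h/T=h^\alpha$. Since $s<2$,
$$h\log\mathcal E\le o(1)(1+|z|)\quad\text{as }h\to0,\tag{2.5}$$
uniformly for $z\in\mathbb C$ and bounded $\mu$.

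**Lemma 2.2.**

(a) *On $Z_h$, we have $\kappa|\operatorname{Re}z|\,|z|^{s-1}\le|\mu|$.*

(b) *If $h_j\to0$ and $(\mu_j,z_j)\in Z_{h_j}$ converges to $(\mu,z)\in\mathbb C\times\mathbb H$, then $\mu=\kappa_nz^s$ for some $n$.*

(c) *Let $O\Subset\mathbb H$ be a disc centred on the real axis. For small $h$ there is a holomorphic function $\mu_h$ on $O$ such that $(\mu_h(z),z)\in Z_h$ and $\mu_h(z)\to\kappa z^s$ uniformly. For real $z$, it equals $h^s\lambda_1(z/h)$.*

*Proof.* For $(\mu,z)\in Z_h$, the function $\psi(y)=Y(hy)$ solves (2.1) on $(0,1/h)$ with parameters $(\mu,z)$. Extend it by zero to an element of $\mathcal V$, and normalize it in $L^2$. Multiplying the equation by $\bar z\bar\psi$ gives
$$\operatorname{Re}(\mu\bar z)=\operatorname{Re}z\int_0^\infty y^\alpha(|\psi'|^2+|z|^2|\psi|^2)\,dy.\tag{2.6}$$
The integral is at least $\kappa|z|^s$, which proves (a).

In (b), identity (2.6) bounds the functions $\psi_j$ in $\mathcal V$. A subsequence converges weakly in $\mathcal V$ and strongly in $L^2$. Put $k=\mu z^{-s}$ and
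$$\mathcal B(\zeta)=-\partial_yy^\alpha\partial_y+\zeta^2y^\alpha-k\zeta^s:\mathcal V\to\mathcal V',\qquad\zeta\in\mathbb H.$$
The limit of the subsequence is a nonzero element of $\ker\mathcal B(z)$. By dilation, $\mathcal B(rz)$ has a nontrivial kernel for every $r>0$.

The sum of the first two terms of $\mathcal B(\zeta)$ is coercive after multiplication by $\bar\zeta$, and the third term is compact. By the analytic Fredholm theorem, the set where $\mathcal B(\zeta)$ has a nontrivial kernel is either discrete or all of $\mathbb H$. It therefore contains $\zeta=1$, so $k$ is one of the $\kappa_n$.

For (c), fix $0<\epsilon<\kappa_2-\kappa$. By (b) and compactness, for small $h$ and all $z\in\overline O$, the function
$$k\mapsto D(h^{-s}kz^s,z/h)$$
has no zero on $|k-\kappa|=\epsilon$. Its number of zeros inside this circle is thus independent of $z$. For real $z$ and small $h$, (2.2) and (2.4) show that this number is one, and that the zero comes from $\lambda_1$. The zero $k_h(z)$ is therefore holomorphic in $z$. It tends uniformly to $\kappa$ by (b). Take $\mu_h=k_hz^s$. ∎

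### 2.3 An obstacle problem

For $\ell\ge0$ and $z\in\mathbb H$, define
$$H_\ell(z)=\kappa(\operatorname{Re}z^s)_+-\ell|\operatorname{Im}z|.$$

**Lemma 2.3.** *The function $H_\ell$ has a largest subharmonic minorant $G_\ell$ on $\mathbb H$. It is continuous, and*
$$\sup_{r>0}\big(ar-G_\ell(r)\big)=\mathcal C(\ell,a)\qquad(a\ge0).\tag{2.7}$$

*Proof.* If $\ell=0$, then $H_0$ is subharmonic and (2.7) is elementary. For $\ell>0$ we construct $G_\ell$ in four steps.

*Step 1. A conformal map.* Put
$$\theta=\frac\pi{2s}=\frac\pi2(1-\nu),\qquad R=\Big(\frac{2\ell}{\pi(s-1)\kappa}\Big)^{\frac1{s-1}},\qquad z(\tau)=\frac{R\tau}{(1+\tau^2)^{\nu/2}}\quad(\tau\in\mathbb H).$$
With $\zeta=1/\tau$,
$$\log(R/z)=(1-\nu)\log\zeta+\tfrac\nu2\log(\zeta+i)+\tfrac\nu2\log(\zeta-i).$$
On $\mathbb H$, the right-hand side has imaginary part in $(-\pi/2,\pi/2)$, and its derivative has positive real part. Thus $\tau\mapsto z$ maps $\mathbb H$ injectively into itself.

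For $0<t<1$, the point $z(it)$ runs through the positive imaginary axis. For $t>1$, the point $z(it)=Rt(t^2-1)^{-\nu/2}e^{i\theta}$ runs twice through a ray $S=\{re^{i\theta}:r\ge r_1\}$, turning at $t=\sqrt s$. The image of $\mathbb H$ is therefore the domain $\mathbb H_0$ obtained by removing $S$ and its complex conjugate from $\mathbb H$.

The end of the sector $|\arg z|<\theta$ corresponds to $\tau\to\infty$, and the ends of the two outer sectors correspond to $\tau\to\pm i$. In particular, the side of $S$ facing the outer sector corresponds to $1<t<\sqrt s$.

*Step 2. The candidate is subharmonic.* Let
$$J(\tau)=\log\tau+\int_i^\tau\frac{(1+t^2)^{\nu/2}-1}{t}\,dt,\qquad G(z)=\frac{2\ell}\pi\operatorname{Re}\big(zJ(\tau)-R\tau\big).$$
The function $J$ is real on $(0,\infty)$, so $G(\bar z)=G(z)$. We have $G+\ell\operatorname{Im}z=\operatorname{Re}F$, where
$$F=\frac{2\ell}\pi\Big[z\Big(J-\frac{i\pi}2\Big)-R\tau\Big].$$
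Since $zJ'(\tau)=R$,
$$\frac{dF}{dz}=\frac{2\ell}\pi\Big(J-\frac{i\pi}2\Big),\qquad z\frac{dF}{dz}-F=\frac{2\ell}\pi R\tau.\tag{2.8}$$

For $0<t<1$, the number $J(it)-i\pi/2$ is real. For $t>1$, it equals
$$e^{i\pi\nu/2}j(t),\qquad j(t)=\int_1^t(\sigma^2-1)^{\nu/2}\frac{d\sigma}\sigma.$$
As $\theta+\pi\nu/2=\pi/2$, we obtain $\operatorname{Re}F=0$ in both cases. Also $G\to0$ as $\tau\to0$. Thus $G$ extends continuously to $\overline{\mathbb H}$ and equals $H_\ell$ on $\partial\mathbb H_0$.

By (2.8), the normal derivative of $\operatorname{Re}F$ on $S$, in the direction of increasing argument, is $-\frac{2\ell}\pi j(t)$. Since $j$ is increasing, this derivative jumps upwards as one crosses into the outer sector. Hence $G$ is subharmonic across both slits. Their tips are removable by continuity, so $G$ is subharmonic on $\mathbb H$.

*Step 3. The function $V=H_\ell-G$ is nonnegative.* For $\theta\le\arg z<\pi/2$, we have $V=-\operatorname{Re}F$. By (2.8) and $\operatorname{Re}\tau>0$, the function $|z|^{-1}\operatorname{Re}F$ increases along radial segments in $\mathbb H_0$. It vanishes at the tip of $S$. Moreover, $\operatorname{Re}F\to0$ as $\tau\to i$, because $z(J-i\pi/2)=O(|\tau-i|)$. Therefore $V\ge0$ in this sector, and by symmetry in its conjugate.

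As $\tau\to\infty$, we have, with a real constant $c_0$,
$$z=R\tau^{1-\nu}\big(1+O(|\tau|^{-2})\big),\qquad J=\frac{\tau^\nu}\nu+c_0+O(|\tau|^{\nu-2}).$$
Since $\nu^{-1}-1=(s-1)^{-1}$, the choice of $R$ gives
$$G=\kappa\operatorname{Re}z^s+\frac{2\ell c_0}\pi\operatorname{Re}z+o(1).$$
The values of $G$ on $S$ force $c_0=-\frac\pi2\tan\theta$. Thus
$$V=\ell\big(\tan\theta\,\operatorname{Re}z-|\operatorname{Im}z|\big)+o(1)\qquad(z\to\infty,\ |\arg z|\le\theta).\tag{2.9}$$
In the sector $|\arg z|<\theta$, the function $V$ is superharmonic. It is nonnegative on the boundary and has nonnegative lower limit at infinity. Hence $V\ge0$ there too.

*Step 4. Maximality and the value of the supremum.* Let $U\le H_\ell$ be subharmonic. As a function of $\tau\in\mathbb H$, the difference $U-G$ is subharmonic and at most $V$. By Steps 2 and 3, $V$ tends to zero at every finite boundary point, including $\tau=\pm i$. By (2.9), it is $O(|\tau|^{1-\nu})$ at infinity. The Phragmén–Lindelöf principle gives $U\le G$ on $\mathbb H_0$. On the slits, $U\le H_\ell=G$. Thus $G=G_\ell$.

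For real $\tau>0$ and $r=z(\tau)$,
$$G'(r)=\frac{2\ell}\pi J(\tau)=\frac\ell\pi\,\mathrm{p.v.}\!\int_{-1}^{\tau^2}\frac{(1+t)^{\nu/2}}t\,dt.$$
This increases from $-\infty$ to $+\infty$. The supremum in (2.7) is therefore attained at $\tau=\tau_*$. Its value is $\frac{2\ell}\pi R\tau_*=\mathcal C(\ell,a)$. ∎

## 3 Lower bound and exact cost

We first prove the lower bound for all rectangles. We then match it for strips, and finally pass to interior rectangles.

### 3.1 The lower bound

**Theorem 3.1.** *Let $\alpha\in(0,1)$. Every rectangle $\omega=(a_1,b_1)\times(a_2,b_2)\subseteq\Omega$ satisfies*
$$\underline\gamma(\omega)\ge\mathcal C(\ell,a_2),\qquad\ell=\max\{a_1,1-b_1\}.$$

*Proof.* After a reflection in $x_1$, we may assume $\ell=1-b_1$. Fix $r>0$. Let $\gamma\in\mathbb R$ be such that $h\log K(T,\omega)\le\gamma$ along a sequence $h\to0$. By (2.7), it suffices to show that $\gamma\ge a_2r-G_\ell(r)$.

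*Step 1. A holomorphic function built from a control.* Choose $\xi_0\in\pi\mathbb N^*$, depending on $h$, so that $r_h:=h\xi_0\to r$. Let $f$ be a null control for
$$\varphi^0=\sin(\xi_0x_1)\,Y(x_2;\lambda_1(\xi_0),\xi_0),$$
with norm at most $e^{\gamma/h}\|\varphi^0\|$.

By Lemma 2.2(c) and a diagonal argument, $\mu_h$ is defined on discs $O_h$ exhausting $\mathbb H$, and $\mu_h\to\kappa z^s$ locally uniformly. For $z\in O_h$, put $\xi=z/h$, $\lambda=h^{-s}\mu_h(z)$ and
$$g_h(z)=\|\varphi^0\|^{-2}\int_0^T\!\!\int_\omega e^{\lambda t}f(x,t)\sin(\xi x_1)Y(x_2;\lambda,\xi)\,dx\,dt.$$
This function is holomorphic. By Lemma 2.1(c) and (2.5), locally uniformly in $\mathbb H$,
$$h\log|g_h(z)|\le\gamma+\kappa(\operatorname{Re}z^s)_++b_1|\operatorname{Im}z|-a_2\operatorname{Re}z+o(1).\tag{3.1}$$

If $\xi\in\pi\mathbb N^*$, then $\sin(\xi x_1)Y$ is an eigenfunction of $\mathcal A$. Test (1.1) against this eigenfunction multiplied by $e^{\lambda t}$, and use $\varphi(T)=0$. We find that $g_h(r_h)=-1$, and that $g_h$ vanishes at all other points of $O_h\cap\pi h\mathbb Z$.

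*Step 2. Division by the zeros.* The function
$$\tilde g_h(z)=g_h(z)\frac{\xi-\xi_0}{\sin\xi}$$
is holomorphic, and $|\tilde g_h(r_h)|=1$. Outside the unit discs centred at $\pi\mathbb Z$, we have $|\sin\xi|\ge ce^{|\operatorname{Im}\xi|}$. Using the maximum principle inside these discs, we deduce from (3.1) that, locally uniformly,
$$U_h(z):=h\log|\tilde g_h(z+r_h-r)|+a_2\operatorname{Re}z-\gamma\le H_\ell(z)+o(1).$$

The functions $U_h$ are subharmonic and locally uniformly bounded above. Hence the upper semicontinuous regularization $U$ of $\limsup U_h$ is subharmonic [14, Section 3.4]. It satisfies $U\le H_\ell$ and $U(r)\ge a_2r-\gamma$. Lemma 2.3 gives $a_2r-\gamma\le G_\ell(r)$. ∎

### 3.2 Modal observability

The next estimate sharpens [16, Corollary 3.3], where the dependence on the frequency is $\exp(Cm^{(3-\alpha)/2})$. We use the moment method of [5].

**Proposition 3.2.** *Let $0\le a<b\le1$ and $\epsilon\in(0,1)$. There is $C=C(\alpha,a,b,\epsilon)$ such that, for all $m\ge1$, $T\le1$ and $v(t)=\sum_nc_ne^{-\lambda_{mn}t}Y_{mn}$ with $\sum_n|c_n|^2<\infty$,*
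$$\|v(T)\|\le\exp\Big(am\pi-(1-\epsilon)\kappa(m\pi)^sT+\frac CT\Big)\|v\|_{L^2((a,b)\times(0,T))}.$$

*Proof.* Write $\xi=m\pi$ and $\lambda_n=\lambda_{mn}$. By (2.4), powers of $\xi$ are bounded by $Ce^{\sqrt{\lambda_n}}$. Lemma 2.1 and (2.2) give
$$|D(\lambda,\xi)|\le\mathcal Ee^\xi,\qquad|\partial_\lambda D(\lambda_n,\xi)|\ge ce^{\xi-C\sqrt{\lambda_n}}.$$
Using the maximum principle on $|\lambda-\lambda_n|\le1$, we see that the entire function
$$D_n(\lambda)=\frac{D(\lambda,\xi)}{(\lambda-\lambda_n)\partial_\lambda D(\lambda_n,\xi)}$$
satisfies $|D_n(\lambda)|\le Ce^{C_0\sqrt{|\lambda|}+C\sqrt{\lambda_n}}$, uniformly in $m,n$. Moreover, $D_n(\lambda_k)=\delta_{nk}$.

Put $d=2e(C_0+1)^2$, $N=\lceil4d/(\epsilon T)\rceil$ and
$$M(\lambda)=\prod_{j>N}\frac{1-e^{-d\lambda/j^2}}{d\lambda/j^2}.$$
This is the Laplace transform of a probability measure on $[0,\epsilon T/4]$, so $M(\lambda_n)\ge e^{-\epsilon\lambda_nT/4}$. On the imaginary axis, every factor has modulus at most $1$, and at most $e^{-1}$ if $j\le(C_0+1)\sqrt{|\lambda|}$. Hence
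$$|M(\lambda)|\le e^{N+1-(C_0+1)\sqrt{|\lambda|}}\qquad(\lambda\in i\mathbb R).$$

By the Paley–Wiener theorem, $D_nM/M(\lambda_n)$ is the Laplace transform of some $q_n\in L^2(0,T)$, with
$$\|q_n\|_{L^2(0,T)}\le\exp\big(C/T+C\sqrt{\lambda_n}+\epsilon\lambda_nT/4\big).$$
We have $\int_0^Tq_nv\,dt=c_nY_{mn}$. Take the norm in $L^2(a,b)$, and use Lemma 2.1(c) and $C\sqrt{\lambda_n}\le\epsilon\lambda_nT/4+C'/T$. This gives
$$|c_n|e^{-\lambda_nT}\le e^{a\xi+C/T-(1-\epsilon/2)\lambda_nT}\|v\|_{L^2((a,b)\times(0,T))}.$$
Now sum the squares. By (2.4), $\lambda_n\ge\kappa\xi^s$, and by (2.3), $\sum_ne^{-\epsilon\lambda_nT}\le CT^{-1/2}$. The estimate follows. ∎

The following rough bound also follows from [11]. For completeness, we derive it by Miller's form [13] of the Lebeau–Robbiano argument.

**Corollary 3.3.** *For every rectangle $\omega$ there is $C=C(\alpha,\omega)$ such that $K(T,\omega)\le e^{C/h}$ for $T\le1$.*

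*Proof.* We use the classical inequality [16, Lemma 3.4]
$$\sum_{m\pi\le M}|c_m|^2\le Ce^{CM}\int_{a_1}^{b_1}\Big|\sum_{m\pi\le M}c_m\sin(m\pi x_1)\Big|^2dx_1.$$
Let $u$ be a free solution, $I=\|u\|_{L^2(\omega\times(0,T))}$ and $0<t\le T/2$. For the modes with $m\pi\le M$, combine this inequality with Proposition 3.2 on $(3t/2,2t)$. The remaining modes decay at rate at least $\kappa M^s$. Thus
$$\|u(2t)\|\le e^{C_1(M+1/t)}\big(I+e^{-\kappa M^st/2}\|u(t)\|\big).$$

Put $p=1/(1-\alpha)$ and $M=Bt^{-p}$ with $B\ge1$. Then $M\ge1/t$ and $M^st=B^st^{-p}$. Since $s>1$, for a large fixed $B$ the bounded function
$$g(t)=\exp(-2^{p+1}C_1Bt^{-p})\|u(t)\|$$
satisfies $g(2t)\le I+g(t)/2$. Therefore $\sup_{(0,T]}g\le2I$, which proves the claim. ∎

### 3.3 The exact cost for strips

We say that a function on $Z_h$ is *subharmonic* at a point if, near that point, it is the restriction of a continuous plurisubharmonic function.

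We need the following maximum principle. Let $X\subseteq Z_h$ be closed and nonempty. Let $P\ge0$ be continuous on $X$, tend to zero at infinity, and be subharmonic on a set $X'\subseteq X$ that is open in $Z_h$. If $P\not\equiv0$, then its maximum is attained in $X\setminus X'$.

To see this, choose a maximum point of largest Euclidean norm. If it lay in $X'$, Puiseux's theorem would give a nonconstant holomorphic disc in $X'$ centred at that point. The function $P$ would be constant on this disc. The Euclidean norm would then have a maximum at its centre, which is impossible.

We now transfer $G_\ell$ from the half-plane to the whole spectral curve. The difficulty lies near $\operatorname{Re}z=0$, where Lemma 2.2(b) gives no information. It is overcome by observing that $|\operatorname{Re}z|$ is, up to a small error, harmonic on $Z_h$.

**Lemma 3.4.** *Let $\ell,B,\eta>0$ and $X_h=Z_h\cap\{|\mu|\le B\}$. For small $h$, there is a continuous function $W$ on $X_h$, subharmonic where $|\mu|<B$, such that*
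$$W\le(\operatorname{Re}\mu)_+-(\ell-\eta)|\operatorname{Im}z|+\eta\quad\text{on }X_h,\tag{3.2}$$
$$W\ge-\mathcal C(\ell,0)-\eta\quad\text{on }X_h\cap\{z\in\mathbb R\}.\tag{3.3}$$

*Proof.* *Step 1. Two local weights.* Since $Y'(1)\ne0$ on $Z$, the function
$$E=-h\log|Y'(1;\lambda,\xi)|$$
is pluriharmonic near $Z_h$. It is even in $z$. By Lemma 2.1(b) and (2.5),
$$\big|E-|\operatorname{Re}z|\big|\le o(1)(1+|z|)\quad\text{on }X_h.\tag{3.4}$$

Put $\rho=\eta/(8\ell)$. For a constant $M>0$ to be chosen, define
$$
\begin{aligned}
W_1&=(\operatorname{Re}\mu)_+-\ell\operatorname{Re}\sqrt{\rho^2-z^2}-ME&&(|\operatorname{Re}z|<\rho),\\
W_2&=G_\ell(z)+\big(\operatorname{Re}(\mu-\kappa z^s)\big)_+-\eta&&(\operatorname{Re}z>0).
\end{aligned}
$$
Both are subharmonic on the indicated parts of $Z_h$. For $|\operatorname{Re}z|<\rho$,
$$0\le\ell\big(\operatorname{Re}\sqrt{\rho^2-z^2}-|\operatorname{Im}z|\big)\le2\ell\rho=\eta/4.\tag{3.5}$$

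*Step 2. Gluing.* Fix $\delta>0$. By Lemma 2.2(a), on $X_h\cap\{\operatorname{Re}z\ge\delta\}$ the variable $z$ stays in a compact set $K_\delta\subset\mathbb H$ independent of $h$. By Lemma 2.2(b) and compactness, uniformly on this part of $X_h$,
$$(\operatorname{Re}\mu)_+=\kappa(\operatorname{Re}z^s)_++\big(\operatorname{Re}(\mu-\kappa z^s)\big)_++o(1).$$
Indeed, the identity is exact when $\mu=\kappa_nz^s$. With $V=H_\ell-G_\ell\ge0$, it follows that
$$W_2=(\operatorname{Re}\mu)_+-\ell|\operatorname{Im}z|-V(z)-\eta+o(1)\qquad(\operatorname{Re}z\ge\delta).\tag{3.6}$$
For $\delta\le\operatorname{Re}z<\rho$, (3.4)–(3.6) give
$$\tfrac34\eta-M\operatorname{Re}z-o(1)\le W_1-W_2\le V(z)+\eta-M\operatorname{Re}z+o(1).$$

Choose $M\ge4\eta/\rho$ so that $M\rho/2\ge2\eta+V$ on $K_{\rho/2}$. Then take $\delta=\eta/(2M)<\rho/2$. For small $h$, we have $W_1>W_2$ where $\operatorname{Re}z=\delta$, and $W_1<W_2$ where $\operatorname{Re}z=\rho/2$. Define
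$$
W=\begin{cases}
W_1,&0\le\operatorname{Re}z\le\delta,\\
\max\{W_1,W_2\},&\delta\le\operatorname{Re}z\le\rho/2,\\
W_2,&\operatorname{Re}z\ge\rho/2,
\end{cases}
$$
and extend it evenly in $z$. Since $W_1$ is even, $W$ is continuous on $X_h$ and subharmonic where $|\mu|<B$.

*Step 3. The bounds.* Inequality (3.2) follows from (3.4)–(3.6). For real $z\in[0,\delta]$,
$$W\ge-\ell\rho-M\delta-o(1)\ge-\eta.$$
For real $z\ge\delta$, (2.7) gives $W\ge G_\ell(z)-\eta\ge-\mathcal C(\ell,0)-\eta$. This proves (3.3). ∎

**Theorem 3.5.** *Let $\alpha\in(0,1)$, and let $\omega$ be a vertical or horizontal strip. Then*
$$\lim_{T\to0}T^{\frac1{1-\alpha}}\log K(T,\omega)=\mathcal C(\ell,a_2).$$

*Proof.* By Theorem 3.1, only the upper bound is needed. For a horizontal strip, Proposition 3.2 and Parseval's identity in $x_1$ give
$$h\log K(T,\omega)\le Ch^\alpha+\sup_{r>0}\big(a_2r-(1-\epsilon)\kappa r^s\big).$$
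Letting $h\to0$ and then $\epsilon\to0$ settles this case.

Now let $\omega=(a_1,b_1)\times(0,1)$ with $\ell>0$. Let $u$ be a free solution with $\|u\|_{L^2(\omega\times(0,T))}\le1$. Fix $0<\epsilon<(b_1-a_1)/4$ and put $t_0=\epsilon T$. By Corollary 3.3,
$$\|u(t)\|\le e^{A/h}\qquad(t\ge t_0)\tag{3.7}$$
for some $A>0$. Choose $B\ge2A$ with $\frac\epsilon2\log B\ge A$. All constants below may depend on $\epsilon$, but not on $h$ or $u$. We proceed in five steps.

*Step 1. Localization.* Take a smooth nonnegative partition of unity $1=\chi+\chi_0+\tilde\chi$ in the variable $x_1$, such that:

- $\chi=1$ near $[0,a_1]$, and $\chi=0$ on $[a_1+\epsilon,1]$;
- $\tilde\chi=1$ near $[b_1,1]$, and $\tilde\chi=0$ on $[0,b_1-\epsilon]$.

Then $(\partial_t+\mathcal A)(\chi u)=g$, where
$$\langle g,\psi\rangle=\int_\omega wu\,(\chi''\psi+2\chi'\partial_{x_1}\psi)\,dx.$$
Thus $g$ is bounded in $L^2(0,T;H^{-1}(\Omega;w))$. The energy estimate gives
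$$\|\chi u(T)-e^{-(T-t)\mathcal A}(\chi u(t))\|\le C\qquad(0\le t\le T).\tag{3.8}$$

The same estimate holds for $\chi_0$. Since $\chi_0u$ is supported in $\overline\omega$, there is a time $t$ with $\|\chi_0u(t)\|\le T^{-1/2}$. Hence $\|\chi_0u(T)\|\le CT^{-1/2}$. The term $\tilde\chi u$ is treated like $\chi u$ after a reflection, so it remains to estimate $\chi u(T)$.

By (3.7) and (3.8) at $t=t_0$, the component of $\chi u(T)$ with $\lambda_{mn}>Bh^{-s}$ has norm at most
$$C+e^{(A-(1-\epsilon)B)/h}\le C+1.$$

*Step 2. Two holomorphic functions.* For $(\lambda,\xi)\in\mathbb C^2$, put
$$c(t)=\int_\Omega\chi(x_1)u(x,t)\sin(\xi x_1)Y(x_2;\lambda,\xi)\,dx,$$
and define the entire functions
$$F_0=e^{-\lambda(T-t_0)}c(t_0),\qquad F_1=c(T).$$
On $Z$, the function $\chi\sin(\xi x_1)Y$ belongs to the domain of $\mathcal A$, and
$$c'+\lambda c=\int_\omega wu\,\big(\chi''\sin(\xi x_1)+2\xi\chi'\cos(\xi x_1)\big)Y\,dx.\tag{3.9}$$

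We have $x_1\le\ell+\epsilon$ on the support of $\chi$, and $\|Y\|\le\mathcal E$ on $Z$. On $X_h=Z_h\cap\{|\mu|\le B\}$, the quantity $\operatorname{Re}z$ is bounded by Lemma 2.2(a). Hence (2.5) gives $h\log\mathcal E\le\epsilon(1+|\operatorname{Im}z|)$ there for small $h$. Put
$$N=\exp\Big(\frac{\epsilon+(\ell+2\epsilon)|\operatorname{Im}z|}h\Big).$$
From (3.7) and (3.9), we obtain on $X_h$
$$|F_0|\le Ne^{(A-(1-\epsilon)\operatorname{Re}\mu)/h},\qquad|F_1|\le Ne^{A/h},\tag{3.10}$$
$$|F_1-F_0|\le N\quad\text{where }\operatorname{Re}\mu\ge-h.\tag{3.11}$$

*Step 3. The weight.* The function
$$q(\mu)=(\operatorname{Re}\mu)_+-\tfrac12\log\big|1+|\operatorname{Re}\mu|+i\operatorname{Im}\mu\big|$$
is harmonic off the imaginary axis. Across that axis, its normal derivative jumps by $1-(1+|\mu|^2)^{-1}\ge0$. Thus $q$ is subharmonic. It is nonnegative on $[0,\infty)$.

Define $\ell'$ by $(1-2\epsilon)(\ell'-\epsilon)=\ell+3\epsilon$. Let $W$ be given by Lemma 3.4 with parameters $\ell',B,\epsilon$, and put
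$$\mathcal W=(1-2\epsilon)W+\epsilon q(\mu)-2\epsilon.$$
By (3.2),
$$h\log N+\mathcal W\le(1-\epsilon)(\operatorname{Re}\mu)_+-\epsilon|\operatorname{Im}z|-\tfrac\epsilon2\log^+|\mu|.\tag{3.12}$$

*Step 4. The maximum principle.* Define
$$
\begin{aligned}
P_0&=|F_0|e^{\mathcal W/h+\operatorname{Re}\mu}&&\text{on }X_h\cap\{\operatorname{Re}\mu\ge-h\},\\
P_1&=|F_1|e^{\mathcal W/h-\operatorname{Re}\mu}&&\text{on }X_h\cap\{\operatorname{Re}\mu\le h\}.
\end{aligned}
$$
Each is subharmonic where $|\mu|<B$ and the inequality on $\operatorname{Re}\mu$ is strict. By (3.10) and (3.12), each is bounded on its domain by
$$\exp\Big(B+1+\frac{A-\epsilon|\operatorname{Im}z|-\frac\epsilon2\log^+|\mu|}h\Big).$$
In particular, both tend to zero at infinity and are at most $e^{B+1}$ where $|\mu|=B$.

On the remaining parts of the boundaries, (3.11) and (3.12) give
$$P_0\le e^{-2h}P_1+e\quad(\operatorname{Re}\mu=-h),\qquad P_1\le e^{-2h}P_0+e\quad(\operatorname{Re}\mu=h).$$
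Let $P_*$ be the larger of the two suprema, which is finite. The maximum principle yields
$$P_*\le\max\{e^{B+1},\,e^{-2h}P_*+e\}.$$
Hence $P_*\le C/h$.

*Step 5. Conclusion.* Take $(\lambda,\xi)=(\lambda_{mn},m\pi)$ with $\lambda_{mn}\le Bh^{-s}$. Then $z$ is real and $\mu>0$, so (3.3) gives $\mathcal W\ge-\mathcal C(\ell',0)-3\epsilon$. By Step 4 and (3.11),
$$|c(T)|\le Ch^{-1}e^{(\mathcal C(\ell',0)+3\epsilon)/h}.$$
The coefficient of $\chi u(T)$ on $\Phi_{mn}$ is $\sqrt2\,c(T)/\|Y\|$. Here $\|Y\|^{-1}\le e^{o(1)/h}$ uniformly, by Lemma 2.1(c) and (2.5). By (2.3), there are $O(h^{-2})$ such coefficients.

Together with Step 1, this proves $\overline\gamma(\omega)\le\mathcal C(\ell',0)+3\epsilon$. As $\epsilon\to0$, we have $\ell'\to\ell$, and $\mathcal C(\ell',0)\to\mathcal C(\ell,0)$ by (1.2). ∎

### 3.4 Interior rectangles

The control regions in [16] are compactly contained in $\Omega$. The constants of Theorem 3.5 are approached within that class.

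**Theorem 3.6.** *Let $\alpha\in(0,1)$, let $\omega$ be a rectangle, and put*
$$\omega_\delta=(a_1+\delta,b_1-\delta)\times(a_2+\delta,b_2-\delta).$$
*Then $\overline\gamma(\omega_\delta)\to\overline\gamma(\omega)$ as $\delta\to0^+$. In particular, if $\omega$ is a vertical or horizontal strip, then*
$$\lim_{\delta\to0^+}\underline\gamma(\omega_\delta)=\lim_{\delta\to0^+}\overline\gamma(\omega_\delta)=\mathcal C(\ell,a_2).$$

*Proof.* Since $K(T,\omega_\delta)\ge K(T,\omega)$, it suffices to bound $\overline\gamma(\omega_\delta)$ from above. Fix $\epsilon\in(0,1/8)$ and $\delta_0=\frac18\min_i(b_i-a_i)$. Let $\delta\le\delta_0$, and let $u$ be a free solution with $\|u\|_{L^2(\omega_\delta\times(0,T))}\le1$.

*Step 1. Truncation.* Corollary 3.3, applied to $\omega_{\delta_0}$, gives $\|u(\epsilon T)\|\le e^{A/h}$ with $A$ independent of $\delta$. Let $v$ be the part of $u$ with $\lambda_{mn}\le(A/\epsilon)h^{-s}$. Then
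$$\|u(t)-v(t)\|\le1\qquad(t\ge2\epsilon T).\tag{3.13}$$
Thus $\|v\|_{L^2(\omega_\delta\times(2\epsilon T,T))}\le2$. Put $I=[3\epsilon,1-\epsilon]$. Interior estimates for uniformly parabolic equations give
$$|v|+|\nabla v|\le C_\delta T^{-3/2}\qquad(x\in\overline{\omega_{2\delta}},\ t/T\in I).\tag{3.14}$$

*Step 2. Complex extension of the Cauchy data.* Fix $y\in[a_2+2\delta,b_2-2\delta]$, and let
$$\Gamma_y(\sigma,x_1)=(v,\,w\partial_{x_2}v)(x_1,y,\sigma T).$$
This function is entire in $(\sigma,x_1)$. The $O(h^{-2})$ modes in $v$ satisfy $\lambda_{mn}T+m=O(1/h)$. By Lemma 2.1, we therefore have
$$|\Gamma_y|\le e^{A'/h}\qquad(|\sigma|,|x_1|\le3),$$
with $A'$ independent of $\delta$ and $y$.

Apply the two-constants theorem in each variable, in the disc of radius $3$ slit along $I$ or along $I_\delta=[a_1+2\delta,b_1-2\delta]$. The lengths of these slits are bounded below. The harmonic measure of the circle thus tends to zero as the point approaches the slit, uniformly in $\delta$. By (3.14), there is $r>0$, independent of $\delta,y,h$, such that
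$$|\Gamma_y|\le C_\delta T^{-3/2}e^{\epsilon/h}\quad\text{if }\operatorname{dist}(\sigma,I)\le r\text{ and }\operatorname{dist}(x_1,I_\delta)\le2r.\tag{3.15}$$

*Step 3. Propagation in $x_2$.* Assume $6e\delta\le r$. Given $x_2\in[a_2,b_2]$, choose $y$ as above with $|x_2-y|\le2\delta$. Let
$$\mathcal T(\lambda,\xi)=\sum_{j,k\ge0}\mathcal T_{jk}\lambda^j\xi^k$$
be the matrix carrying the Cauchy data of (2.1) from $y$ to $x_2$. It is entire, and even in $\xi$. By Lemma 2.1(a),
$$|\mathcal T(\lambda,\xi)|\le e^{C_\delta/T}e^{3\delta(T|\lambda|+|\xi|)}.$$
Cauchy's inequalities give
$$|\mathcal T_{jk}|\le e^{C_\delta/T}\frac{(3e\delta)^{j+k}T^j}{j!\,k!}.$$

Checking each of the finitely many modes in $v$, we find
$$\Gamma_{x_2}=\sum_{j,k\ge0}\mathcal T_{jk}(-T^{-1}\partial_\sigma)^j(-i\partial_{x_1})^k\Gamma_y.$$
For $\sigma\in I$ and $x_1\in[a_1,b_1]$, estimate the derivatives by (3.15) on polydiscs of radius $r$. Since $3e\delta/r\le1/2$, the resulting series converges, and
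$$|v(x,t)|\le e^{C_\delta/T+\epsilon/h}\qquad(x\in\omega,\ t/T\in I).$$

By (3.13) and observability from $\omega$ on $(3\epsilon T,(1-\epsilon)T)$,
$$\|u(T)\|\le2e^{C_\delta/T+\epsilon/h}K((1-4\epsilon)T,\omega).$$
Since $h/T\to0$, for all sufficiently small $\delta$ we obtain
$$\overline\gamma(\omega_\delta)\le(1-4\epsilon)^{-\frac1{1-\alpha}}\overline\gamma(\omega)+\epsilon.$$
As $\epsilon$ is arbitrary, the first assertion follows. The second follows from Theorem 3.5. ∎

**Remark 3.7.** Deriving a lower bound from the zeros of a transform of the control is a method used in one dimension by Coron and Guerrero [3] and by Lissy [10]. Continuing the ground state to complex tangential frequencies is an idea used by Koenig [8] for the Grushin equation. Theorem 3.1 combines these ideas and involves only the ground-state branch over $\operatorname{Re}\xi>0$. Theorem 3.5 shows that, for strips, the rest of the spectral curve does not increase the leading constant.
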